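# A short proof that local minima of regularised matrix factorisation are global

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Dokumentov and Hyndman: if $f$ is a convex differentiable function of an $n\times m$ matrix, and $U$ and $V$ have at least $\min(n,m)$ columns, then every local minimum of $f(UV^T)+\frac12(\|U\|^2+\|V\|^2)$ is global. The proof rests on the fact that $n+1$ vectors in $\mathbb{R}^n$ are linearly dependent. It uses no nuclear norm, singular vectors or second derivatives, and it does not distinguish between factors of full and deficient rank.

**Keywords:** Matrix factorisation, Tikhonov regularisation, Local minima, Global optimality, ROPES

## 1 Introduction

This paper concerns the local minima of the function

$$J(U,V)=f(UV^T)+\frac12\left(\|U\|^2+\|V\|^2\right), \tag{1}$$

where:

- $f:\mathbb{R}^{n\times m}\to\mathbb{R}$ is a convex differentiable "loss";
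- $U\in\mathbb{R}^{n\times k}$ and $V\in\mathbb{R}^{m\times k}$ are the "factors";
- the number of columns satisfies $k\ge\min(n,m)$; and
- $\|X\|^2=\langle X,X\rangle$, with $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, for matrices and vectors alike.

Although $J$ need not be convex, Dokumentov and Hyndman (2014, Theorem 1) showed that its local minima are global when $f$ is continuously differentiable and $k=\min(n,m)$. Our contribution is a simpler proof.

Section 2 contains the whole proof and does not rely on any of the work cited below. In Section 3 we apply the theorem to the smoothing problem from which it arose, and in Section 4 we discuss the simplification and its limits. First we describe the two existing approaches and what we take from them.

### 1.1 Connection to the nuclear norm

The first approach transfers local minima of $J$ to the convex function $f(Z)+\|Z\|_*$, where $\|Z\|_*$ is the sum of the singular values of $Z$. Dokumentov and Hyndman (2014) establish the balance condition $U^TU=V^TV$, compare the singular value decompositions of the two factors, and follow the local minima through several changes of variables. Wang and Jacot (2023, Theorem 3.1) and Kobayashi et al. (2024, Section 3.2) obtain more general correspondences of this kind, also using balance and singular values. None of these steps occurs in our proof.

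### 1.2 Connection to rank-deficient factors

The second approach, which is closer to ours, uses a "spare" column. If a column is zero in both factors, possibly after a rotation, then filling it adds an arbitrary small rank-one matrix to $UV^T$. At a local minimum this bounds $\nabla f$, and the bound certifies global optimality. The idea goes back to Burer and Monteiro (2003), and appears in Bach et al. (2008, Proposition 4) and Haeffele and Vidal (2017).

When $k=\min(n,m)$ there may be no spare column, so more is needed. The closest earlier work, and the most direct treatment we know, is that of Ciliberto et al. (2017), for twice differentiable convex $f$ with Lipschitz gradient. Their argument has four parts:

1. a description of all critical points by the singular vectors of $\nabla f$ (their Proposition 2);
2. a criterion for global optimality, derived from the subdifferential of the nuclear norm (Theorem 3);
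3. a direction of negative curvature at rank-deficient critical points which fail the criterion (Proposition 4); and
4. the extension to $k=\min(n,m)$, where the factors can have full rank (in the proof of Theorem 5).

McRae and Zhang (2026, Section 2.2) also record the result for second-order critical points of the least-squares problem. The problem without the penalty is treated by Laurent and von Brecht (2017).

We keep the rank-one perturbation and the optimality criterion from this line of work. What we add is the observation that no spare column is required. For any nonzero vector $a$, some combination of the columns of the smaller factor is a multiple of $a$, and the same perturbation works whether or not that multiple is zero.

## 2 Global optimality of local minima

**Theorem 1.** *Let $f:\mathbb{R}^{n\times m}\to\mathbb{R}$ be convex and differentiable, and let $k\ge\min(n,m)$. Then every local minimum of the function $J$ in (1) is a global minimum.*

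Exchanging the factors and transposing the argument of $f$ if necessary, we may assume that $k\ge n$. Fix a local minimum $(U,V)$, and write $Z=UV^T$ and $G=-\nabla f(Z)$. The partial derivatives of $J$ vanish there, which means that

$$U=GV \qquad\text{and}\qquad V=G^TU. \tag{2}$$

Two propositions about this point give the theorem.

**Proposition 1.** *For every $a\in\mathbb{R}^n$, we have $\|G^Ta\|\le\|a\|$.*

*Proof.* Let $a\ne0$ and put $b=G^Ta$. Together, $a$ and the columns of $U$ are more than $n$ vectors in $\mathbb{R}^n$. Hence $Uw=ca$ for some $w\in\mathbb{R}^k$ and $c\in\mathbb{R}$, not both zero. Since $a\neq0$ we have $w\ne0$, so we can rescale to make $\|w\|=1$ and $c\ge0$. By (2), also $Vw=cb$.

For $t>0$, put $U_t=U+taw^T$, $V_t=V+tbw^T$ and $s=2ct+t^2>0$. Multiplying out,

$$U_tV_t^T=Z+s\,ab^T,\qquad \|U_t\|^2=\|U\|^2+s\|a\|^2,\qquad \|V_t\|^2=\|V\|^2+s\|b\|^2 .$$

Since $\langle\nabla f(Z),ab^T\rangle=-\|b\|^2$, local minimality gives, for small $t$,

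$$0\le J(U_t,V_t)-J(U,V)=\frac s2\left(\|a\|^2-\|b\|^2\right)+o(s).$$

Divide by $s$ and let $t\to0$. □

**Proposition 2.** *For all $A\in\mathbb{R}^{n\times k}$ and $B\in\mathbb{R}^{m\times k}$, we have $J(A,B)\ge J(U,V)$.*

*Proof.* By (2), $\langle G,Z\rangle=\|U\|^2=\|V\|^2$, so $J(U,V)=f(Z)+\langle G,Z\rangle$. Proposition 1, applied to each column of $A$, gives $\|G^TA\|\le\|A\|$. By convexity and the Cauchy–Schwarz inequality,

$$f(AB^T)\ \ge\ f(Z)-\langle G,AB^T-Z\rangle\ =\ J(U,V)-\langle G^TA,B\rangle\ \ge\ J(U,V)-\|A\|\,\|B\|.$$

Adding $\frac12(\|A\|^2+\|B\|^2)\ge\|A\|\,\|B\|$ gives the claim. □

Thus $(U,V)$ is a global minimum, and Theorem 1 is proved.

## 3 Application to ROPES

The ROPES method of Dokumentov and Hyndman (2014) smooths an $n\times m$ data matrix $Y$ by minimising

$$\left\|W\odot(Y-UV^T)\right\|^2+\lambda\|KU\|^2+\theta\|LV\|^2, \tag{3}$$

where $W$ holds the weights, $\odot$ is the entrywise product, $K$ and $L$ are fixed penalty matrices, and $\lambda,\theta>0$. Their change of variables carries Theorem 1 over to this problem.

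**Corollary 1.** *If $k\ge\min(n,m)$ and each of $K$ and $L$ has linearly independent columns, then every local minimum of (3) is global.*

*Proof.* Choose invertible matrices $P$ and $Q$ with $P^TP=2\lambda K^TK$ and $Q^TQ=2\theta L^TL$. In the variables $(PU,QV)$, the function (3) has the form (1), with the convex quadratic loss $f(Z)=\|W\odot(Y-P^{-1}ZQ^{-T})\|^2$. □

## 4 Discussion, limitations and extensions

Of the four parts listed in Section 1.2, the description of critical points has disappeared. The rank-deficient and full-rank cases have been replaced by the single calculation in Proposition 1, which needs only the first derivative of $f$. The optimality criterion is verified directly by the chain of inequalities in Proposition 2.

The relation to the earlier arguments can be made precise. In the notation of Proposition 1, equations (2) give $ca=cGb$, and hence $c\|a\|^2=c\|b\|^2$. At a critical point with $\|b\|>\|a\|$ we must therefore have $c=0$, and our line becomes an escape direction of the familiar spare-column type. The saving is that the proof never has to establish this, or to choose $a$ in any special way.

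Each hypothesis has a visible role. The bound on $k$ is used only to obtain the linear dependence, and convexity is used only in Proposition 2. Differentiability is needed only at the one matrix $Z=UV^T$. The proof says nothing about local minima at which $f$ is not differentiable.

Finally, the condition on $K$ and $L$ in Corollary 1 cannot simply be dropped. Take $n=k=1$, $m=2$, $Y=(2,0)$, $W=(1,1)$, $K=1$, $L=\operatorname{diag}(1,0)$ and $\lambda=\theta=1$. With $U=u$ and $V=(v_1,v_2)^T$, the function (3) equals

$$4+(v_1-2u)^2+u^2\left(v_1^2+v_2^2-3\right).$$

It has a local minimum of value $4$ at $(u,v_1,v_2)=(0,0,2)$, but takes the value $3$ at $(1,1,0)$. So the passage to singular penalty matrices suggested by Dokumentov and Hyndman (2014, Section 2.1) can introduce local minima which are not global. Their Theorem 1 is unaffected.

## References

Bach, F., Mairal, J., and Ponce, J. (2008). Convex sparse matrix factorizations. arXiv:0812.1869.

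Burer, S. and Monteiro, R. D. C. (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 95(2):329–357.

Ciliberto, C., Stamos, D., and Pontil, M. (2017). Reexamining low rank matrix factorization for trace norm regularization. arXiv:1706.08934.

Dokumentov, A. and Hyndman, R. J. (2014). Low-dimensional decomposition, smoothing and forecasting of sparse functional data. Working Paper 16/14, Department of Econometrics and Business Statistics, Monash University.

Haeffele, B. D. and Vidal, R. (2017). Structured low-rank matrix factorization: Global optimality, algorithms, and applications. arXiv:1708.07850.

Kobayashi, S., Akram, Y., and von Oswald, J. (2024). Weight decay induces low-rank attention layers. arXiv:2410.23819.

Laurent, T. and von Brecht, J. (2017). Deep linear neural networks with arbitrary loss: All local minima are global. arXiv:1712.01473.

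McRae, A. D. and Zhang, R. Y. (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

Wang, Z. and Jacot, A. (2023). Implicit bias of SGD in $L_2$-regularized linear DNNs: One-way jumps from high to low rank. arXiv:2305.16038.
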